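# Weisfeiler and Leman Go Linear: The Exact Counting Power of Linear-Cost Graph Neural Networks on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which substructures a graph neural network can count on sparse graphs if each layer sends linearly many messages. For every $t\ge1$, a pattern can be homomorphism-counted at linear cost on graphs of bounded weak $t$-coloring number if and only if it has no induced cycle of length at least $3t+3$. The case $t=1$ is bounded degeneracy. Every other pattern forces $\Omega(n^{3/2})$ messages in some layer, at any depth and width, and without any complexity assumption. The positive side is attained by a new hierarchy, the peeled Weisfeiler-Leman tests. A single level of it counts all patterns whose induced cycles have length at most $2t+3$. Consequently, one linear-cost architecture is optimal for bounded degeneracy, and on planar graphs every loopy Weisfeiler-Leman test is subsumed at linear cost.

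## 1 Introduction

Graph Neural Networks (GNNs) are applied to molecules, road maps and social networks, most of which are sparse. Message Passing Neural Networks (MPNNs) suit such data, since a layer sends a constant number of messages per edge. However, they are no stronger than the Weisfeiler-Leman test, 1-WL (Xu et al., 2019; Morris et al., 2019), which sees exactly the homomorphism counts of forests (Dvořák, 2010; Dell et al., 2018).

Higher-order GNNs count more patterns, but their cost is at least quadratic even on sparse inputs. Paolino et al. (2024) proposed a local alternative, the $r$-loopy test $r$-ℓWL. Each node aggregates over the cycles of length at most $r+2$ through it. Large patterns are then analyzed through tree decompositions that follow their short cycles. This is efficient on molecules, but a planar graph can already contain $\Theta(n^2)$ four-cycles.

How much can be gained before linear cost must be given up? Morris et al. (2024, Challenges II.4 and II.5) pose this trade-off as an open problem. They ask for lower bounds on the cost of a GNN that counts given substructures, and for optimal architectures on relevant graph classes. Barceló et al. (2025) showed that linear cost on sparse graphs allows more than 1-WL. The limit has remained unknown.

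**Main Contributions.** We find this limit for all homomorphism and subgraph counts, at every level of the standard hierarchy of sparsity.

Our construction resembles $r$-ℓWL: we give each node a neighborhood that captures short cycles, and match these neighborhoods to a tree decomposition of the pattern. Instead of listing the cycles, we cut them into pieces, each owned by one node. A canonical peeling of the graph ensures that a node owns boundedly many pieces. This gives the *peeled Weisfeiler-Leman test* $\rho$-pWL, which has linear cost on graphs of bounded weak $t$-coloring number. We prove three results.

- The hierarchy counts every pattern whose induced cycles have length at most $3t+2$ (Theorem 1).
- One fixed level counts all patterns whose induced cycles have length at most $2t+3$, regardless of their size and treewidth (Theorem 2). For $t=1$ the two bounds coincide.
- No GNN that passes messages between tuples of nodes does better. Any other pattern needs $\Omega(n^{3/2})$ messages, even if the network rewires itself from its own features (Theorem 3).

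## 2 Related Work

Homomorphism counts serve as a quantitative measure of GNN expressivity (Zhang et al., 2024), and Paolino et al. (2024) relate $r$-ℓWL to cactus graphs in this way. The strongest such guarantee that we know for a linear-cost test is due to Barceló et al. (2025). Their EB-1WL counts the chordal graphs of treewidth two, but not the four-cycle. Tahmasebi et al. (2023) prove lower bounds for models that pool over subgraph encodings. Hevapathige et al. (2026) stratify message passing by invariants such as core numbers.

The closest results concern sequential algorithms. Building on Bressan (2021), Bera et al. (2022) showed that homomorphisms from a pattern into graphs of bounded degeneracy can be counted in near-linear time exactly when the pattern has no induced cycle of length at least six. Paul-Pena and Seshadhri (2025) extended this to a hierarchy of sparse classes, with the thresholds that also appear here. Their algorithms break symmetry by orienting the input, and their tables depend on the pattern. Their lower bounds assume the Triangle Detection Conjecture and have an unspecified exponent $1+\gamma$.

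Theorem 1 is an equivariant counterpart of their upper bounds. Lemma 3 is a version of their structural theorem, for which we give a short proof. Theorems 2 and 3 have no counterpart in these works. The former removes the dependence on the pattern. The latter is unconditional and has the best possible exponent.

We use several other known ideas. Our peeling combines the layering of Barenboim and Elkin (2010) with admissibility (Dvořák, 2013). Refining a sparse family of tuples is akin to relational color refinement (Scheidt and Schweikardt, 2025). The lower bound joins the subdivision reduction of the works above with extension axioms (Fagin, 1976) and the product argument of Curticapean et al. (2017).

## 3 Preliminaries

Graphs are finite, simple and undirected, and $n$ is the number of nodes of the input. The length of a path or cycle is its number of edges. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. Let $\mathcal H^k$ be the class of graphs whose induced cycles all have length at most $k$.

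### 3.1 Graph Invariants and Counting

**Definition 1.** A graph invariant $\zeta$ *counts* a function $p$ on a class $\mathcal C$ if $\zeta(G)=\zeta(H)$ implies $p(G)=p(H)$ for all $G,H\in\mathcal C$. If $p=\hom(F,\cdot)$, we say that $\zeta$ *homomorphism-counts* $F$. If $p$ is another test, we say that $\zeta$ is *at least as powerful* as $p$.

A *motif parameter* is a finite sum $p=\sum_F\alpha_F\hom(F,\cdot)$ over non-isomorphic graphs. Its *support* consists of the $F$ with $\alpha_F\ne0$. The number of subgraphs isomorphic to $F$ is a motif parameter. Its support is $\mathrm{spasm}(F)$, the set of loop-free quotients of $F$ (Curticapean et al., 2017).

### 3.2 Sparse Graphs

In a graph with linearly ordered nodes, the *top* of a path or cycle is its largest node.

**Definition 2.** For $t,d\ge1$, the class $\mathcal S_{t,d}$ consists of the graphs that can be ordered so that, for every node $u$, at most $d$ nodes $v$ are the top of a $u$–$v$ path of length at most $t$.

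These are the graphs of weak $t$-coloring number at most $d$ (Kierstead and Yang, 2003). They have at most $dn$ edges, and $\mathcal S_{1,d}$ is the class of $(d-1)$-degenerate graphs. A class has bounded expansion if and only if, for every $t$, it lies in some $\mathcal S_{t,d}$ (Zhu, 2009). Examples are planar graphs, graphs excluding a minor, and graphs of bounded degree.

### 3.3 Tuple Networks and Their Cost

A lower bound needs a model that covers many architectures. Ours loses no information in aggregation and is charged nothing for deciding where to send its messages.

**Definition 3.** A *tuple network* consists of a constant $q$ and, for each $n$, a finite sequence of layers. Layer $j$ has a *wiring formula* $\varphi_j(\mathbf x,\mathbf y)$ and colors tuples of nodes by
$$c_j(\mathbf x)=\{\!\{\,m_j(\mathbf x\mathbf y)\mid G\models\varphi_j(\mathbf x,\mathbf y)\,\}\!\}.$$
The message $m_j(\mathbf z)$ lists the equalities and adjacencies among the entries of $\mathbf z$. It also lists all colors that earlier layers gave to tuples formed from these entries. The formula $\varphi_j$ is first-order with at most $q$ variables, and its atoms are arbitrary predicates of messages $m_j(\mathbf z)$.

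The last layer colors the empty tuple, and the output is this color together with $n$. The *cost* on $G$ is the maximum, over all layers, of the number of pairs $(\mathbf x,\mathbf y)$ satisfying the wiring formula.

The model covers MPNNs, $k$-WL and its local variants, node-marking Subgraph GNNs, cellular networks with bounded cells, EB-1WL and $r$-ℓWL. Depth and width are unrestricted, and the wiring may depend on earlier features. A tuple that receives no message has the empty color and need not be stored.

## 4 Peeled Weisfeiler-Leman Algorithm

Fix $t$ and $d$, and let $G\in\mathcal S_{t,d}$. A GNN cannot choose the order in Definition 2, so we first construct an invariant substitute.

**Definition 4.** A node $v\in U\subseteq V(G)$ is *removable from $U$* if some set of at most $4dt$ nodes, not containing $v$, meets every path in $G$ of length at most $t$ from $v$ to $U\setminus\{v\}$.

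Let $U_0=V(G)$, and obtain $U_{i+1}$ by deleting all nodes removable from $U_i$. The *level* $\lambda(v)$ is the last $i$ with $v\in U_i$.

We write $u\to v$ if some $u$–$v$ path of length at most $t$ has no node of level above $\lambda(v)$. In particular, $u\to u$. The *ball* $B_\rho(u)$ is the set of nodes reachable from $u$ by at most $\rho$ such arcs.

For $t=1$, this repeatedly deletes all nodes with at most $4d$ remaining neighbors.

**Proposition 1.** *Peeling removes all nodes within $\log_2n+1$ rounds. Moreover, $|B_\rho(u)|\le\Delta^\rho$ for all $u$ and $\rho$, where $\Delta=(1+4dt)^t$.*

The balls take over the role of the cycle neighborhoods of $r$-ℓWL.

**Definition 5.** A *$\rho$-cell* is a tuple of at most $\rho$ distinct nodes that lie in a common ball $B_\rho(u)$. The empty tuple is a cell. The initial color $c^{(0)}(\mathbf x)$ of a cell records the levels and adjacencies of its entries. The test *$\rho$-pWL* updates colors by
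$$c^{(s+1)}(\mathbf x)=\mathrm{HASH}\Big(\big(c^{(s)}(\mathbf x')\big)_{\mathbf x'},\ \{\!\{c^{(s)}(\mathbf xy)\mid \mathbf xy\text{ is a cell}\}\!\}\Big).$$
Here HASH is injective, and $\mathbf x'$ runs over all tuples of distinct entries of $\mathbf x$, indexed by their positions. Two graphs are equivalent if their empty cells have equal colors in every round.

By Proposition 1, there are at most $1+\rho\Delta^{\rho^2}n$ cells.

## 5 Expressivity of $\rho$-pWL

We first show what the hierarchy counts, then what one level counts, and finally that linear cost allows nothing more. All proofs are in the appendix.

### 5.1 Homomorphism Expressivity

A cycle of length at most $3t+2$ cannot contain three nodes at pairwise distance more than $t$. This is what allows it to be cut into pieces that fit into balls. The next result shows that all induced cycles of a pattern can be cut in this way at once.

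**Theorem 1.** *Let $F\in\mathcal H^{3t+2}$ and $\rho\ge|V(F)|$. Then $\rho$-pWL homomorphism-counts $F$ on $\mathcal S_{t,d}$.*

### 5.2 Expressivity of a Single Level

In Theorem 1 the cells grow with the pattern. A general-purpose architecture should be fixed before the relevant patterns are known, as an MPNN is fixed for all forests.

**Theorem 2.** *Let $M=3(t+2)\Delta^{3t+2}+2$ and $\rho^*=tM^2$. Then $\rho^*$-pWL homomorphism-counts every graph in $\mathcal H^{2t+3}$ on $\mathcal S_{t,d}$.*

Already $\mathcal H^5$ contains all chordal graphs, all complete bipartite graphs and all cacti with cycles of length at most five. Its treewidth is unbounded, so bags of bounded size are not available. Instead, we construct tree decompositions whose bags have bounded *images* in the input graph.

### 5.3 Optimality

**Theorem 3.** *Let $t\ge1$, and let $p$ be a motif parameter whose support is not contained in $\mathcal H^{3t+2}$. There is a $d$ with the following property. For every tuple network that counts $p$ on $\mathcal S_{t,d}$, there is a $c>0$ such that its cost is at least $cn^{3/2}$ on arbitrarily large graphs of $\mathcal S_{t,d}$.*

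The exponent cannot be raised, since cost $O(n^{3/2})$ suffices for the six-cycle when $t=1$ (Remark 1). We collect the consequences of the three theorems.

**Corollary 1.** *Let $t\ge1$.*

*i) A motif parameter can be counted at cost $O(n)$ on $\mathcal S_{t,d}$ for every $d$ if and only if its support lies in $\mathcal H^{3t+2}$. The same holds for cost $o(n^{3/2})$.*

*ii) In particular, $F$ can be subgraph-counted at this cost if and only if $\mathrm{spasm}(F)\subseteq\mathcal H^{3t+2}$. For the cycle $C_k$, this means $k\le3t+2$.*

*iii) For $t=1$ and each $d$, the single test $\rho^*$-pWL counts on $\mathcal S_{1,d}$ every motif parameter that can be counted at cost $o(n^{3/2})$ on all classes of bounded degeneracy.*

*iv) On $\mathcal S_{t,d}$, the test $\rho^*$-pWL is at least as powerful as $r$-ℓWL for all $r\le2t+1$. Hence, on a class of bounded expansion, every $r$-ℓWL is subsumed by a network of linear cost.*

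## 6 Peeled Message Passing

The test has a direct neural counterpart.

**Definition 6.** A *$\rho$-pMPNN* initializes each cell with the adjacencies and level comparisons of its entries. It then applies
$$f^{(s+1)}(\mathbf x)=\mathrm{UPD}^{(s)}_{|\mathbf x|}\Big(\big(f^{(s)}(\mathbf x')\big)_{\mathbf x'},\ \sum_{y:\ \mathbf xy\text{ is a cell}}f^{(s)}(\mathbf xy)\Big)$$
and outputs the final feature of the empty cell.

**Proposition 2.** *Fix $t,d,\rho$. On $\mathcal S_{t,d}$, the following hold.*

*i) Some tuple network of cost $O(n)$ is at least as powerful as $\rho$-pWL.*

*ii) The cells can be constructed, and $\rho$-pWL equivalence can be decided, in time $O(n\log n)$.*

*iii) For $F$ and $\rho$ as in Theorem 1 or 2, some $\rho$-pMPNN with polynomial updates outputs $\hom(F,G)$ exactly. Its depth, width and coefficients do not depend on $G$.*

**Computational Complexity.** By ii), the upper bounds do not exploit the free wiring of Definition 3. After preprocessing, each layer takes $O(n)$ arithmetic operations.

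**Comparison with (Paolino et al., 2024).** On the planar graph $K_{2,n}$, each node of degree two lies on $n-1$ four-cycles, so 2-ℓWL sends $\Theta(n^2)$ messages. In $\rho$-pWL, the two hubs form a cell that every other node reports to, and the four-cycles are recovered by multiplication.

**Limitations.** The constants in Theorem 2 are large, and we report no experiments. Theorem 3 does not cover networks with random node identifiers or externally computed encodings. The characterization quantifies over all $d$. For one fixed $d$, further patterns can be countable, for example those that never occur.

## 7 Conclusion

We characterized the motif parameters that GNNs can count at linear cost on sparse graphs. The answer depends only on the lengths of induced cycles, and beyond the threshold the cost jumps from $n$ to at least $n^{3/2}$. For bounded degeneracy, one architecture attains the entire class.

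For $t\ge2$, it remains open whether a single level of the hierarchy counts all of $\mathcal H^{3t+2}$. It would also be useful to know whether the radius of the balls in Theorem 2 can be made independent of $d$.

# Appendix

## A Preparation for Proofs

A *tree decomposition* of $F$ assigns bags $\beta(\tau)\subseteq V(F)$ to the nodes $\tau$ of a tree. Every edge must lie in a bag, and the bags containing any given node must form a nonempty subtree. A graph is *chordal* if it has no induced cycle of length at least four. A chordal graph has a tree decomposition whose bags are cliques.

Let $F$ have a linear order $<$. We write $u\to v$, and call this an *arc*, if $v$ is the top of a $u$–$v$ path of length at most $t$. We call $u$ an *ancestor* of $v$ if a chain of arcs leads from $u$ to $v$. Every node is its own ancestor. We use three immediate facts.

- **(A1)** Every node of a path of length at most $t$ has an arc to the top of that path. In particular, every edge is an arc from its smaller end to its larger end.
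- **(A2)** The set $\{u: u\to v\}$ and the set of ancestors of $v$ both induce connected subgraphs.
- **(A3)** Call an arc $u\to v$ with $u<v$ *strong* if it has a witnessing path whose inner nodes are all smaller than $u$. Cutting a witnessing path at its successive maxima splits any arc into strong arcs. The inner nodes of the path of a strong arc have arcs to both of its ends.

Fix a numbering $\iota$ of $V(F)$ that does not depend on $<$. A map $h$ from a subset of $V(F)$ to $V(G)$ is *consistent* with $<$ if it preserves edges and
$$(\lambda(h(u)),\iota(u))<_{\rm lex}(\lambda(h(v)),\iota(v))$$
for all distinct $u,v$ in its domain with $u\to v$. By (A1), a consistent map on all of $V(F)$ sends arcs of $F$ to arcs of $G$.

Call a subset of $V(G)$ *guarded* if it is the set of entries of a $\rho$-cell. Subsets of guarded sets are guarded.

**Lemma 1.** *Suppose that, for every order on $V(F)$, there is a tree decomposition of $F$ such that*

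*(a) both ends of every arc lie in a common bag, and*

*(b) every consistent map $h:V(F)\to V(G)$ with $G\in\mathcal S_{t,d}$ sends every bag onto a guarded set.*

*Then $\rho$-pWL homomorphism-counts $F$ on $\mathcal S_{t,d}$. Moreover, a fixed $\rho$-pMPNN with polynomial updates outputs $\hom(F,G)$.*

*Proof.* A homomorphism $h$ orders $V(F)$ by the keys $(\lambda(h(u)),\iota(u))$. Let $R_h$ be the arc relation of this order, and let $R$ be the arc relation of some order $<$.

We claim that $h$ is consistent with $<$ if and only if $R_h=R$. If $R_h=R$, consistency is immediate. If $h$ is consistent, then by (A1) every path of length at most $t$ has the same top in both orders, so $R_h=R$.

Hence $\hom(F,G)$ is the sum of the numbers of consistent maps, taken over one order for each possible relation $R$. It suffices to compute one term.

Fix the order and make its decomposition *nice* in the standard way. The root and leaf bags are empty. Every non-leaf node introduces one node of $F$, forgets one, or joins two children with the same bag. Every old bag still occurs, and every new bag is a subset of an old one.

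Let $\tau$ be a tree node, $\mathbf x$ a cell of length $k$, and $\pi:\beta(\tau)\to\{1,\dots,k\}$ a surjection. Consider the maps to $V(G)$ defined on the union of the bags in the subtree at $\tau$. Let $N_\tau(\mathbf x,\pi)$ count those that send each $u\in\beta(\tau)$ to $x_{\pi(u)}$, and that are consistent and have a guarded image on each bag of this subtree. These numbers obey the following recursion.

- At a leaf, $N_\tau=1$.
- At a join, $N_\tau$ is the product of the values of the children.
- If $\tau$ introduces a node and has child $\tau'$, then $N_\tau(\mathbf x,\pi)=0$ unless $u\mapsto x_{\pi(u)}$ is consistent. In that case it equals $N_{\tau'}(\mathbf x',\pi')$, where $(\mathbf x',\pi')$ encodes the restriction to $\beta(\tau')$.
- If $\tau$ forgets $u$ and has child $\tau'$, then
$$N_\tau(\mathbf x,\pi)=\sum_{i=1}^kN_{\tau'}(\mathbf x,\pi[u\mapsto i])+\sum_{y:\ \mathbf xy\text{ is a cell}}N_{\tau'}(\mathbf xy,\pi[u\mapsto k+1]).$$

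Consistency on a bag depends only on $\pi$ and on the adjacencies and level comparisons within $\mathbf x$. By induction, if $\tau$ has height $s$, then $N_\tau(\mathbf x,\pi)$ is a function of $\pi$ and $c^{(s)}(\mathbf x)$ that does not depend on $G$. The recursion is also a $\rho$-pMPNN with polynomial updates, which keeps the initial features and one coordinate for each pair $(\tau,\pi)$.

By (a) and (b), the value at the root is the number of consistent maps. ∎

## B Appendix for Section 4

*Proof of Proposition 1.* Order $G$ as in Definition 2. Let $W(u)$ be the set of at most $d$ nodes associated with $u$ there.

Fix a nonempty $U\subseteq V(G)$. For each $v\in U$, choose a maximal family $\mathcal P_v$ of paths of length at most $t$ from $v$ to $U\setminus\{v\}$ that pairwise share only $v$. The paths whose top is not $v$ have distinct tops in $W(v)$. The paths with top $v$ have distinct ends $u\in U$ with $v\in W(u)$. Therefore
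$$\sum_{v\in U}|\mathcal P_v|\le2d|U|.$$
So at least half of the nodes $v\in U$ have $|\mathcal P_v|\le4d$. By maximality, the at most $4dt$ nodes other than $v$ on these paths show that $v$ is removable. Thus $|U_{i+1}|\le|U_i|/2$.

For $j\le t$, let $a_j$ be the largest number of arcs that leave one node and have witnessing paths of length at most $j$. Then $a_0=1$. Let $Z(u)$ be a set showing that $u$ is removable from $U_{\lambda(u)}$.

Suppose that a path of length at most $j$ witnesses $u\to v$ with $v\ne u$. Then $v\in U_{\lambda(u)}$, so the path contains some $z\in Z(u)$. Its remainder witnesses $z\to v$ and has length at most $j-1$. Hence $a_j\le1+4dt\,a_{j-1}$, and $a_t\le\Delta$. Since $u\to u$, this gives $|B_\rho(u)|\le\Delta^\rho$. ∎

## C Appendix for Section 5.1

Throughout this section $F$ is ordered. We first give a criterion for finding a long induced cycle.

**Lemma 2.** *Let $k\ge3$, and let $u_i$, $i\in\mathbb Z_k$, be nodes of $F$. Put $A(y)=\{i: y\text{ is an ancestor of }u_i\}$. Suppose that $W\subseteq V(F)$ satisfies the following.*

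*(a) For every $y\in W$, the set $A(y)$ has the form $\{i\}$ or $\{i,i+1\}$.*

*(b) There are $g_i\in W$ with $A(g_i)=\{i,i+1\}$, and for each $i$ some walk from $g_{i-1}$ to $g_i$ uses only ancestors of $u_i$ in $W$.*

*Then $F$ has an induced cycle of length at least $k(t+1)$.*

*Proof.* Give $y\in W$ the position $2i\in\mathbb Z_{2k}$ if $A(y)=\{i\}$, and $2i+1$ if $A(y)=\{i,i+1\}$. Adjacent nodes $y<y'$ satisfy $A(y)\supseteq A(y')$, so their positions differ by $-1$, $0$ or $1$. The *gain* of a walk in $F[W]$ is the integer sum of these differences. The gain of a closed walk is a multiple of $2k$.

The walk from $g_{i-1}$ to $g_i$ stays in the positions $2i-1,2i,2i+1$, so its gain is $2$. Concatenating these walks gives a closed walk of gain $2k$.

Take a shortest closed walk in $F[W]$ with nonzero gain. A repeated node or a chord would split it into two shorter closed walks whose gains add up to its own. It is therefore an induced cycle.

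This cycle visits every position, so it contains nodes $y_i$ with $A(y_i)=\{i\}$ for all $i$. Suppose that a path of length at most $t$ in $F[W]$ joined $y_i$ and $y_j$ with $i\ne j$. By (A1), its top $z$ would satisfy $A(z)\subseteq\{i\}\cap\{j\}=\emptyset$, contradicting (a). So the $y_i$ cut the cycle into $k$ paths of length at least $t+1$. ∎

Let $\Gamma$ be the graph on $V(F)$ in which two distinct nodes are adjacent if they have a common ancestor.

**Lemma 3.** *If $F\in\mathcal H^{3t+2}$, then $\Gamma$ is chordal, and every nonempty clique of $\Gamma$ has a common ancestor.*

*Proof.* Suppose that $u_1,\dots,u_k$ is an induced cycle of $\Gamma$ with $k\ge4$. Let $W$ consist of all their ancestors. Each set $A(y)$ with $y\in W$ indexes a nonempty clique of this cycle, which gives (a). Fact (A2) gives (b). Lemma 2 then contradicts $F\in\mathcal H^{3t+2}$.

Next, suppose that some nonempty clique has no common ancestor. Choose such a clique $J$ with the smallest sum of ranks, where the nodes are ranked $1,2,\dots$ by $<$. Then $|J|\ge3$, and every nonempty proper subset of $J$ has a common ancestor.

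Pick distinct $u_i\in J$ for $i\in\mathbb Z_3$, and let $g_i$ be a common ancestor of $J\setminus\{u_{i+2}\}$. For each $j\in\{i,i+1\}$, fix a chain of strong arcs from $g_i$ to $u_j$, with witnessing paths as in (A3). Let $W$ consist of all nodes of these six chains and their paths.

Let $z$ belong to the chain from $g_i$ to $u_j$ or to one of its paths. Then $z$ is an ancestor of $u_j$. We claim that it is not an ancestor of $u_{i+2}$.

If $z=u_j$, this holds because $g_i$ is not a common ancestor of $J$. Otherwise, by (A3), $z$ is an ancestor of a node $y<u_j$ of the chain itself. Assume that $z$ is also an ancestor of $u_{i+2}$. Then $y$ shares the ancestor $z$ with $u_{i+2}$, and it shares $g_i$ with every other node of $J$. Thus $(J\setminus\{u_j\})\cup\{y\}$ is a clique with a smaller sum of ranks, so it has a common ancestor. As $y$ is an ancestor of $u_j$, this is a common ancestor of $J$. This contradiction proves the claim.

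Hence $A(z)$ is a nonempty proper subset of $\mathbb Z_3$ for every $z\in W$, which gives (a). The two chains ending in $u_i$ give (b). Lemma 2 yields an induced cycle of length at least $3t+3$, a contradiction. ∎

*Proof of Theorem 1.* Fix an order, and take a tree decomposition of $\Gamma$ into cliques. The ends of an arc have a common ancestor, so this is a tree decomposition of $F$ satisfying Lemma 1(a).

By Lemma 3, each bag is reached from one node $g$ by chains of fewer than $|V(F)|$ arcs. A consistent map $h$ therefore sends the bag to at most $\rho$ nodes of $B_\rho(h(g))$. Lemma 1 applies. ∎

## D Appendix for Section 5.2

The chains in Lemma 3 can be arbitrarily long. We now choose a different decomposition, in which any two nodes of a bag have a common ancestor nearby.

A *minimal triangulation* of a graph is a chordal supergraph on the same nodes whose edge set is minimal under inclusion. A set $S$ is a *minimal separator* if deleting it leaves two components in each of which every node of $S$ has a neighbor. We use the following theorem of Parra and Scheffler (1997): every minimal triangulation arises by turning a family of minimal separators of the graph into cliques. The construction below follows the incremental approach of Berry et al. (2006).

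**Lemma 4.** *Every ordered graph $F$ has a chordal supergraph $H$ on the same nodes with the following property. If $u<v$ are adjacent in $H$ but not in $F$, then they lie on an induced cycle of $F$ with top $v$.*

*Proof.* Write $F_{\le v}$ for the subgraph induced by the nodes up to $v$. We construct $H$ so that $H_{\le v}$ is a minimal triangulation of $F_{\le v}$ for every $v$.

Let $z$ be the largest node, and let $H'$ be such a graph for $F-z$. Joining $z$ to all nodes of $H'$ gives a chordal supergraph of $F$. Choose a minimal triangulation $H$ of $F$ inside it. Then $H-z$ is a chordal supergraph of $F-z$ inside $H'$, so $H-z=H'$. This completes the induction.

Now let $u<v$ be adjacent in $H$ but not in $F$. They lie in a minimal separator of $F_{\le v}$. Take a shortest $u$–$v$ path through each of its two components. Together these paths form an induced cycle of $F_{\le v}$. ∎

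*Proof of Theorem 2.* Let $F\in\mathcal H^{2t+3}$ and fix an order. Take $H$ from Lemma 4, together with a tree decomposition of $H$ into cliques. Since $2t+3\le3t+2$, Lemma 3 applies to every induced subgraph of $F$, with ancestors computed inside that subgraph. Arcs of an induced subgraph are also arcs of $F$.

*Pairs.* Let $u<v$ be adjacent in $H$. There is a $u$–$v$ path $P_{uv}$ in $F$ of length at most $t+1$ with top $v$. It is either an edge or the shorter side of the cycle from Lemma 4.

Let $w$ follow $u$ on this path. Then $w\to v$, and $u$ and $w$ are adjacent. So the smaller of $u$ and $w$ is a common ancestor of $u$ and $v$ inside $P_{uv}$.

*Size of the image.* Let $K$ be a bag, and let $h:V(F)\to V(G)$ be consistent. Choose $J\subseteq K$ such that $h$ maps $J$ bijectively onto $h(K)$, and put $m=|J|$.

For any three nodes of $J$, their three paths induce a subgraph with at most $3t+3$ nodes. In this subgraph the three nodes pairwise have common ancestors. By Lemma 3, some node $g$ of it reaches all three by at most $3t+2$ arcs. Assign the triple to a pair whose path contains $g$.

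If $\{u,v,x\}$ is assigned to $\{u,v\}$, then $h(x)\in B_{3t+2}(h(g))$ for one of the at most $t+2$ nodes $g$ of $P_{uv}$. Since $h$ is injective on $J$, Proposition 1 gives
$$\binom m3\le\binom m2(t+2)\Delta^{3t+2}.$$
Hence $m\le M$.

*Radius of the image.* The set $J$ and the paths of all its pairs induce a subgraph with at most $m+t\binom m2\le\rho^*$ nodes. By Lemma 3, $J$ has a common ancestor $g$ in this subgraph. Therefore
$$h(K)=h(J)\subseteq B_{\rho^*-1}(h(g)).$$

*Covering the arcs.* Replace each bag $K$ by $K^+=\{v: u\to v\text{ for some }u\in K\}$. A node $v$ lies in $K^+$ exactly when $K$ meets $\{u:u\to v\}$. This set is connected by (A2), so the new bags again form a tree decomposition. It does not depend on $h$, and it satisfies Lemma 1(a).

Finally, $h(K^+)\subseteq B_{\rho^*}(h(g))$ and $|h(K^+)|\le\Delta M\le\rho^*$. So Lemma 1(b) holds as well. ∎

## E Appendix for Section 5.3

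We construct two dense graphs that differ in their numbers of triangles, and then encode them in sparse graphs. The nodes of the dense graphs are called *points*.

Let $N$ be prime, and let $P_i$, $i\in\mathbb Z_3$, be disjoint copies of $\mathbb Z_N$. Sets $S_1,S_2,S_3\subseteq\mathbb Z_N$ define a tripartite graph in which $a\in P_i$ and $b\in P_{i+1}$ are adjacent if $b-a\in S_i$. Between $P_i$ and $P_{i+1}$, every point has degree $|S_i|$.

**Lemma 5.** *Let $q\ge1$ and $\varepsilon=2^{-2q-2}$. For every large prime $N$, there are two such graphs $X,X'$ with the same sizes $|S_i|$ but different numbers of triangles, both of which satisfy:*

**(E)** *For every set $Q$ of at most $2q$ points, every $i$, and every $Q'\subseteq Q\setminus P_i$, at least $\varepsilon N$ points of $P_i\setminus Q$ have neighborhood exactly $Q'$ in $Q$.*

*Proof.* Decide each membership in each $S_i$ by an independent fair coin. The adjacencies of a candidate point to $Q\setminus P_i$ depend on distinct coins. So the expected number of suitable points is at least $2^{-2q}(N-2q)$.

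Each of the $3N$ coins affects at most $2q$ candidates. By McDiarmid's inequality, the probability of having fewer than $2\varepsilon N$ suitable points is $e^{-\Omega(N)}$. There are only polynomially many triples $(Q,i,Q')$. Hence some $X$ satisfies (E) with $2\varepsilon$ in place of $\varepsilon$. In particular, $0<|S_i|<N$.

Let $\nu(s)$ be the number of pairs $(s_1,s_2)\in S_1\times S_2$ with $s_1+s_2+s=0$. Then $X$ has $N\sum_{s\in S_3}\nu(s)$ triangles. The total $\sum_s\nu(s)=|S_1||S_2|$ is not divisible by the prime $N$, so $\nu$ is not constant. Thus there are $s\in S_3$ and $s'\notin S_3$ with $\nu(s)\ne\nu(s')$.

Exchange $s$ for $s'$ to obtain $X'$. This changes the number of triangles. It changes each count in (E) by at most $4q$, which is at most $\varepsilon N$ for large $N$. ∎

*Proof of Theorem 3.* Choose $F$ in the support of $p$ with an induced cycle $C$ of length at least $3t+3$. Choose nodes $a_1,a_2,a_3$ that cut $C$ into three paths of length at least $t+1$.

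Homomorphism counts from non-isomorphic graphs are linearly independent functions (Lovász, 2012, Chapter 5). So there is a finite set $\mathcal K$ of graphs on which the counts from the support of $p$ remain independent. Put
$$d=|V(F)|\max_{K\in\mathcal K}|V(K)|.$$
Consider a tuple network with constant $q$, and take $X,X'$ from Lemma 5.

*Step 1: the sparse graphs.* For $y\in V(F)$, define $I(y)=\emptyset$ if $y\notin C$, and $I(a_i)=\{i\}$. If $y$ is an inner node of the path from $a_i$ to $a_{i+1}$, define $I(y)=\{i,i+1\}$. Since $C$ is induced and each of the three paths has an inner node, adjacent nodes have nested sets $I$.

The nodes of $G(X)$ are the pairs $(y,\alpha)$, where $\alpha$ is a clique of $X$ consisting of one point of $P_i$ for each $i\in I(y)$. We call $y$ the *label*. Labels are used only in the proof and are not given to the network. Two nodes $(y,\alpha)$ and $(y',\alpha')$ are adjacent if $yy'\in E(F)$ and one of $\alpha,\alpha'$ contains the other.

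The nodes with labels on $C$ induce a subdivision of $X$, in which every edge has become a path of length at least $t+1$. Each remaining label occurs once.

Order the subdividing nodes first, the branch nodes next, and the remaining nodes last. Consider a path of length at most $t$ that starts at a node $z$ and whose top has its label on $C$. This path stays in the subdivision and contains at most one branch node. If $z$ is a branch node, the top is $z$. Otherwise the top lies on the subdivided edge containing $z$, ends included. So $z$ reaches at most one top per label, and $G(X)\in\mathcal S_{t,|V(F)|}$.

*Step 2: separating $p$.* The homomorphisms $F\to G(X)$ that send every $y$ to a node with label $y$ correspond to the triangles of $X$. If a homomorphism uses every label, composing it with the label map gives an automorphism of $F$. Inclusion–exclusion therefore gives
$$|\mathrm{Aut}(F)|\cdot\#\{\text{triangles of }X\}=\sum_{L\subseteq V(F)}(-1)^{|V(F)\setminus L|}\hom(F,G(X)[L]),$$
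where $G(X)[L]$ is induced by the nodes with labels in $L$. Thus $\hom(F,G(X)[L])\ne\hom(F,G(X')[L])$ for some $L$.

The categorical product satisfies $\hom(F',Y\times K)=\hom(F',Y)\hom(F',K)$ for all graphs $F',Y,K$. By the choice of $\mathcal K$, there is a $K\in\mathcal K$ for which
$$G=G(X)[L]\times K\quad\text{and}\quad G'=G(X')[L]\times K$$
satisfy $p(G)\ne p(G')$. Both graphs have the same number $n\le dN^2$ of nodes. Ordering their nodes by the first coordinate shows that both lie in $\mathcal S_{t,d}$.

*Step 3: types.* A node of $G$ or $G'$ consists of a label, a node of $K$ and at most two points. The *type* of a tuple records its labels, its nodes of $K$, and all equalities and adjacencies among its points. The type determines the equalities and adjacencies among the entries of the tuple. Its *rank* is the number of distinct points.

For tuples of length at most $q$, three facts hold across both graphs.

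1. If two tuples of length less than $q$ have the same type, then every extension of one by a node is matched by an extension of the other with the same type. This follows by applying (E) to at most two new points. By induction on formulas, if the atoms of a $q$-variable formula depend only on types, then so does its truth value.
2. A type of rank $k$ that occurs has at least $(\varepsilon N)^k$ realizations in each graph. This follows by choosing its points one at a time with (E).
3. For a type of rank at most two, the number of $\mathbf y$ for which $\mathbf x\mathbf y$ has this type depends only on the type of $\mathbf x$. Indeed, $\mathbf y$ is determined by its new points. A first point has $N$ choices. Given one point, a second has $N-1$, $|S_i|$ or $N-|S_i|$ choices, as prescribed by the type.

*Step 4: the network fails.* Let $\varepsilon N\ge1$, and suppose that the cost on $G$ is less than $(\varepsilon N)^3$. We show by induction on $j$ that $c_j$ is the same function of the type in both graphs.

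By the induction hypothesis, the messages $m_j$ depend only on types. By Fact 1, so does $\varphi_j$. By Fact 2 and the bound on the cost, every type that satisfies $\varphi_j$ has rank at most two. By Fact 3, the multiplicity of each message in $c_j(\mathbf x)$ depends only on the type of $\mathbf x$. This completes the induction.

The outputs on $G$ and $G'$ are therefore equal, although $p(G)\ne p(G')$. So a network that counts $p$ on $\mathcal S_{t,d}$ has cost at least
$$(\varepsilon N)^3\ge\varepsilon^3(n/d)^{3/2}$$
on $G$. This holds for every large prime $N$. Since the cost is at most $n^q$, these graphs become arbitrarily large. ∎

**Remark 1.** For $t=1$, the six-cycle can be homomorphism-counted at cost $O(n^{3/2})$. Here the arc relations in Lemma 1 are the acyclic orientations. If an orientation has at most two sources, the sets reachable from them form a tree decomposition with guarded images for $\rho=6$.

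Otherwise sources and sinks alternate, and the number of consistent maps is $\sum_{x,y,z}M_1(x,y)M_2(y,z)M_3(z,x)$. Each $M_i$ counts common neighbors with prescribed level comparisons. It is computed with $O(n)$ messages and is nonzero on $O(n)$ pairs. A graph with $O(n)$ edges has $O(n^{3/2})$ triangles, so the sum has $O(n^{3/2})$ nonzero terms.

## F Implications of Theorems 1–3

*Proof of Corollary 1.* Part i) combines Theorem 1, Proposition 2 i) and Theorem 3. Part ii) follows from i), since $\mathrm{spasm}(C_k)$ contains $C_k$ and only graphs with at most $k$ nodes. Part iii) follows from Theorems 2 and 3, since $2t+3=3t+2$ for $t=1$.

For iv), recall that $r$-ℓWL updates a node $v$ from its own color, the colors of its neighbors, and the color sequences of the cycles of length at most $r+2$ that start at $v$. Let $G,H\in\mathcal S_{t,d}$ be $\rho^*$-pWL equivalent.

Call a connected rooted graph *admissible* if each of its blocks has at most $2t+3$ nodes. Such graphs lie in $\mathcal H^{2t+3}$. Each defines a function on $V(G)\sqcup V(H)$, whose value at $v$ is the number of homomorphisms that send the root to $v$. Let $\mathcal A$ be the linear span of these functions.

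The space $\mathcal A$ contains the constants, and gluing at the roots shows that it is closed under products. Since the domain is finite, $\mathcal A$ also contains the indicators of the level sets of its members.

Assume inductively that $\mathcal A$ contains the indicators of the current $r$-ℓWL colors. The multiplicity of a color sequence at $v$ is a sum, over injective rooted homomorphisms from an edge or a cycle, of products of such indicators. Möbius inversion over partitions turns this into a linear combination of sums over all rooted homomorphisms from connected graphs with at most $r+2\le2t+3$ nodes. Attaching admissible graphs to the nodes of such a graph gives an admissible graph. So the multiplicity belongs to $\mathcal A$, and so do the indicators of the next colors.

By Theorem 2, every function in $\mathcal A$ has the same sum over $V(G)$ as over $V(H)$. Hence the color histograms agree in every round. For the last assertion, choose $t\ge1$ with $2t+1\ge r$, and then $d$ such that the class lies in $\mathcal S_{t,d}$. ∎

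## G Appendix for Section 6

*Proof of Proposition 2.* i) Removability is first-order definable with a bounded number of variables. So one layer with at most $n$ messages marks each set $U_i$. Afterwards, arcs and cells are also definable with a bounded number of variables.

For each refinement round and each length of $\mathbf x$, use a layer with the wiring formula "$\mathbf xy$ is a cell". Such a layer sends at most one message per cell. By induction, after $s$ rounds the message of a cell $\mathbf x$ determines $c^{(s)}(\mathbf x)$. On any two $n$-node graphs of the class, the refinement stabilizes after $O(n)$ rounds. A last layer outputs the message of the empty tuple.

ii) We first show that one peeling round takes linear time. Let $U$ be the current set and $k=4dt+1$. Call a subfamily of a family of sets *representative* if every set of at most $k$ nodes that misses a member of the family also misses a member of the subfamily. A family of sets of size at most $t$ has a representative subfamily whose size is bounded in terms of $t$ and $k$ (Monien, 1985). Such a subfamily can therefore be maintained by brute force in constant time per inserted set.

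For $j<t$, let $\mathcal W_j(w)$ be the family of node sets of walks of length at most $j$ from $w$ to $U$. For $j\ge1$, it is obtained by adding $w$ to the members of $\mathcal W_{j-1}(w')$ for all neighbors $w'$, and including $\{w\}$ if $w\in U$. These operations preserve representativeness. So representative subfamilies for all $w$ and $j$ are computed in time $O(n+|E(G)|)=O(n)$.

A node $v\in U$ is removable exactly when some set of at most $k$ nodes containing $v$ meets all members of $\mathcal W_{t-1}(w)$ for all neighbors $w$ of $v$. This can be tested on a representative subfamily of their union. By Proposition 1, all levels are found in time $O(n\log n)$.

The arcs into $v$ are found by a breadth-first search of depth $t$ among the nodes of level at most $\lambda(v)$. Each node is visited by at most $\Delta$ searches, so this takes linear time in total. Balls have bounded size. Radix sorting then lists the cells and links them to their subtuples in linear time.

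The test is color refinement on the resulting edge-labeled digraph, which has size $O(n)$. This takes time $O(n\log n)$ (Berkholz et al., 2017).

iii) Both theorems were proved through Lemma 1, whose second assertion provides the network. ∎
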